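# Zero-mean forcing never lowers the mean firing rate of a noisy, non-refractory leaky integrate-and-fire neuron whose mean input is at or below reset

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillations can act on a population rate code by changing time-averaged firing rates. For noisy spiking neurons, the direction of this change has been calculated mainly for weak or slow inputs. Here we determine it for inputs of any amplitude, frequency and waveform. We consider the leaky integrate-and-fire neuron with white noise of fixed intensity and no refractory period. The operating point may lie anywhere at or below the reset. If the noise standard deviation is at least 0.8 of the reset-to-threshold distance, it may lie anywhere at or below the midpoint of reset and threshold. We prove that the tangent to the stationary gain function at such a point is a lower bound on the time-averaged rate. Thus constant input minimizes the rate among all inputs with that mean, and every non-zero periodic zero-mean forcing strictly raises it. For every noise level, we also bound the size of the increase when a bounded periodic input, filtered by the membrane, stays below the midpoint. Finally, we consider mean-field networks with such operating points, including NMDA self-excitation gated by the filtered input. We show that their linearized steady-state equations hold as exact inequalities for the mean rates in every periodic state.

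## I. INTRODUCTION

Many theories of neural computation are written in terms of mean firing rates, while the input to a cortical population is often rhythmic. A rhythm carries no net charge, so it can shift a mean rate only through a non-linearity. The first question about such a shift is its sign.

Two sources of non-linearity have received particular attention. One is spike generation, through which input fluctuations are expected to excite a subthreshold neuron (Salinas, Sejnowski, 2000). The other is the voltage dependence of NMDA synapses. Novikov and Gutkin (2018) studied the second source in a rate model derived from leaky integrate-and-fire (LIF) neurons. Using time scale separation and an expansion in the amplitude, they found that sinusoidal forcing raises the mean rate of a stable circuit with NMDA self-excitation. They replaced the gain functions by their tangents, and pointed out that this is unrealistic for strong oscillations.

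Removing this simplification requires control of the forced spiking neuron itself. Its response to weak signals is known at first order (Brunel, Hakim, 1999; Lindner, Schimansky-Geier, 2001) and at second order, where the mean rate first changes (Voronenko, Lindner, 2017). Colored inputs have been treated by expansions in the correlation time (Moreno et al., 2002). For slow inputs, one averages the gain function and applies Jensen's inequality (Ibáñez-Berganza et al., 2025). At finite frequency this argument fails, because the neuron has memory and can lock to the forcing. We are not aware of an earlier result that fixes the sign of the shift in the noisy LIF model at arbitrary amplitude and frequency.

In the present paper we prove such a result for white noise and no refractory period. Let $f$ be the stationary gain function, and let the operating point $\mu$ lie at or below the reset. For strong noise, it may lie anywhere up to the midpoint of reset and threshold. Then every input with time average $\bar u$ produces a mean rate

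$$R\ \ge\ f(\mu)+f'(\mu)(\bar u-\mu).$$

The input may drive the neuron arbitrarily far above threshold. Some restriction on $\mu$ is necessary: for weak noise, zero-mean forcing can lower the rate even at a subthreshold operating point.

The proof spreads the unit cost of each spike over all later times, and bounds from below the cost of being under the threshold at one given time. It uses the verification argument of impulse control (Bensoussan, Lions, 1984) and reflection coupling (Lindvall, Rogers, 1986). Couplings have been applied to Brownian motion with a jump boundary by Kolb and Wübker (2011). A different comparison principle for rest at or below reset was recently used to prove convergence in unforced networks (arXiv:2612.25111). For optimality of constant input in a scalar flow model, see Katriel (2019).

The argument has five steps. (1) We describe the model and order its spike trains. (2) We specify the admissible operating points. (3) We prove the main inequality. (4) We bound the size of the shift. (5) We treat networks with NMDA self-excitation.

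## II. THEORY

### A. The spiking population model

Time is measured in membrane time constants. Voltage is measured in units of $\sigma$, the standard deviation it would have without a threshold. Each neuron obeys

$$dV=(-V+u(t))\,dt+\sqrt2\,dW-\Delta\,dN. \tag{1}$$

Here $W$ is a Brownian motion, and $N_t$ counts the times $t_n\le t$ at which $V$ reaches the threshold $\theta$. The reset is $V_r=\theta-\Delta$, and the midpoint is $V_c=\theta-\Delta/2$. The initial voltage is below $\theta$, independent of $W$, and has a finite second moment.

The input $u$ is locally integrable and has a time average $\bar u$. We assume $S=\limsup_{T\to\infty} T^{-1}\int_0^T|u|<\infty$. The mean rate is

$$R=\liminf_{T\to\infty}\mathbb E N_T/T .$$

A *free potential* is a solution of $\dot v=-v+u$. It has time average $\bar u$, and the upper time average of $|v|$ is at most $S$. For periodic $u$ we use the periodic solution unless stated otherwise. For any free potential, $X=V-v$ satisfies

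$$dX=-X\,dt+\sqrt2\,dW-\Delta\,dN. \tag{2}$$

Between spikes, its generator is $L=\partial_z^2-z\partial_z$.

We apply Itô's formula to continuous functions that are smooth on each side of one fixed voltage level. The only extra term is the jump of the voltage derivative across that level, integrated against a non-negative local time (Peskir, 2005).

### B. Modelling assumptions

We assume that (1) inputs are currents; (2) the noise is white and its intensity is fixed; (3) there is no refractory period. These are also the assumptions of the single-neuron model in Novikov and Gutkin (2018). We assume no separation of time scales and no smallness of the forcing.

### C. The unforced system

Fix a constant input $\mu$ and measure voltage from $\mu$. Put

$$a=V_r-\mu,\qquad b=\theta-\mu,\qquad c=V_c-\mu.$$

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let

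$$m(z)=\Phi(z)/\varphi(z)=\int_0^\infty e^{\lambda z-\lambda^2/2}\,d\lambda .$$

Then $m'-zm=1$ and $Lm=m$. Consequently, the passage time from $z$ up to $y$ has mean $\int_z^y m$, and its Laplace transform at $1$ is $m(z)/m(y)$. This gives the gain function (Siegert, 1951) and its logarithmic slope:

$$f(\mu)=\Big(\int_a^b m\Big)^{-1},\qquad H=\frac{f'(\mu)}{f(\mu)}=f(\mu)\,[m(b)-m(a)]. \tag{3}$$

When written without arguments, $f$ and $f'$ are taken at $\mu$. The stationary density is

$$p(z)=f\varphi(z)\int_{\max(z,a)}^b\frac{dy}{\varphi(y)}\quad(z\le b),\qquad p(z)=0\quad(z>b).$$

For smooth $F$ whose derivatives grow at most polynomially, integration by parts gives

$$\int pLF=f\,[F(b)-F(a)]. \tag{4}$$

Let $T_n$ be the spike times of the unforced neuron started at $z\le b$, with $T_1=0$ if $z=b$. They form a delayed non-lattice renewal process. By the renewal theorem (Feller, 1971), the expected number of spikes in $(t,t+s]$ tends to $fs$ as $t\to\infty$. This number is at most $C(1+s)$, uniformly in $t$ and $z$.

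### D. Ordering of spike trains

**Lemma 1.** *Let $c\ge0$, $z'\le z\le b$ and $z+z'\le2c$. Unforced neurons started at $z$ and $z'$ can be coupled so that every spike of the second is a spike of the first.*

*Proof.* Drive the neurons by $W$ and $-W$ until they meet, and by the same noise afterwards. Before they meet, the sum of their voltages relaxes deterministically towards $0$ and jumps only downwards. It therefore stays at most $2c$. When the upper neuron reaches $b$, the lower one is at most $2c-b=a$, so the reset preserves their order. Hence the lower neuron does not fire before they meet. ∎

Assume $c\ge0$. For a smooth $\eta\ge0$ with compact support in $(0,\infty)$, define

$$h(\tau,z)=\mathbb E_z\sum_n\eta(\tau-T_n),\qquad z\le b .$$

This function is bounded and vanishes for $\tau\le0$. Its boundary value $h(\cdot,b)$ is smooth, and $h(\tau,z)=\mathbb E_z h(\tau-T_1,b)$. Thus $h$ solves a parabolic Dirichlet problem and is smooth up to $z=b$ (Friedman, 1964). It satisfies

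$$h_\tau=Lh,\qquad h(\tau,b)-h(\tau,a)=\eta(\tau). \tag{5}$$

Both $h$ and $h_\tau$ are $O(\mathbb P_z(T_1\le\tau))$, and $\varphi h_z=\int_{-\infty}^z\varphi h_\tau$. So $h$, $h_\tau$ and $h_z$ have Gaussian decay as $z\to-\infty$, locally uniformly in $\tau$. This justifies the integrations by parts below.

We often omit the argument $\tau$. Lemma 1 gives

$$h\text{ is non-decreasing on }(-\infty,c],\qquad h(c+y)\ge h(c-y)\quad(0\le y\le\Delta/2). \tag{6}$$

In particular, $h\ge h(a)$ on $[a,b]$ and $h\le h(a)$ below $a$.

We continue $h$ above the threshold by

$$h(\tau,z)=h(\tau,2c-z)+\eta(\tau),\qquad z>b.$$

If $\eta(\tau)=0$, then also $\eta'(\tau)=0$. At such times (5) and (6) give

$$\begin{gathered}h(b)=h(a),\qquad h\text{ is non-increasing on }[b,\infty),\\ h_z(b+)-h_z(b-)=-h_z(a)-h_z(b-)\ge0,\\ (L-\partial_\tau)h(z)=2c\,h_z(2c-z)\ge0\quad(z>b).\end{gathered} \tag{7}$$

The middle line holds because $h(b-y)\ge h(a+y)$, with equality at $y=0$.

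### E. An exact identity for the forced system

**Lemma 2.** *For every bounded input,*

$$\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t_n\le T}\frac1{f(v(t_n))}=1. \tag{8}$$

*Proof.* Let $G'=m$, so that $LG=1$. By (3), a spike lowers $G(X)$ by $1/f(v(t_n))$. The process $X=V-v$ is bounded above, so $G$ is Lipschitz on its range. Itô's formula gives

$$\mathbb EG(X_T)-\mathbb EG(X_0)=T-\mathbb E\sum_{t_n\le T}1/f(v(t_n)).$$

The quantity $Q=((V_r-V)^+)^2$ is unchanged by resets and satisfies $\frac d{dt}\mathbb EQ\le-\mathbb EQ+C$. Hence the left side is bounded in $T$. ∎

## III. PARAMETER SELECTION AND VALIDATION

### A. Admissible operating points

We call $\mu$ *admissible* if $c\ge0$ and

$$\Phi(c+y)-\Phi(c-y)\le y/\Delta\qquad(0\le y\le\Delta/2). \tag{9}$$

**Lemma 3.** *The point $\mu$ is admissible in each of the following cases:*

*(a) $\mu\le V_r$;*

*(b) $\mu\le V_c$ and $\Delta\le\sqrt{\pi/2}$.*

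Case (b) follows from $\varphi\le1/\sqrt{2\pi}$. Case (a) is proved in Appendix A.

In physical units, the second condition in (b) holds when $\sigma\ge0.8(\theta-V_r)$. The excitatory population of Novikov and Gutkin (2018) has $V_r=-70$ mV, $\theta=-55$ mV and $\mu=-67.25$ mV. Reading their noise amplitude of $14.2$ mV as $\sigma$, it falls under case (b).

### B. Consequence for the stationary state

**Lemma 4.** *If $\mu$ is admissible, then $p\le1/(2\Delta)$ on $[c,b]$, and $\int_{c-y}^{c+y}p\le y/\Delta$ for $0\le y\le\Delta/2$.*

*Proof.* Let $\kappa=1-p/\varphi$. This function is continuous, with derivative $f/\varphi$ on $(a,b)$ and zero elsewhere. Since $m$ is increasing,

$$\kappa(c)=f\int_0^{\Delta/2}[m(c-y)-m(-c-y)]\,dy\ge0.$$

Letting $y\to0$ in (9), we get $p(c)\le\varphi(c)\le1/(2\Delta)$. The density $p$ decreases on $[c,b]$, which proves the first claim.

For $y\ge0$, put $n(y)=\kappa(c+y)+e^{2cy}\kappa(c-y)$. Since $\varphi(c-y)=e^{2cy}\varphi(c+y)$,

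$$\varphi(c+y)\,n(y)=(\varphi-p)(c+y)+(\varphi-p)(c-y),\qquad n'(y)=2c\,e^{2cy}\kappa(c-y).$$

Now $n(0)\ge0$, and $n'$ can change sign only from positive to negative. So $n$ can also change sign only from positive to negative. The integral of $\varphi(c+y)n(y)$ over $(0,\infty)$ is zero, hence its integrals over initial intervals are non-negative. Therefore $\int_{c-y}^{c+y}p\le\int_{c-y}^{c+y}\varphi$, and (9) applies. ∎

## IV. ANALYSIS OF A POPULATION WITH ARBITRARY FORCING

**Theorem 1.** *Let $\mu$ be admissible. In model (1), every input satisfies*

$$R\ge f(\mu)+f'(\mu)(\bar u-\mu). \tag{10}$$

*If $u$ is periodic, has mean $\mu$, and is not almost everywhere constant, then $R>f(\mu)$.*

Inequality (10) also applies to almost every realization of an integrable stationary ergodic input that is independent of the neuron's noise and initial state. Thus, at an admissible point, adding independent zero-mean colored noise of this kind cannot lower the rate.

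For the proof, shift voltages so that $\mu=0$. Fix $\varepsilon\in(0,1)$, and take $\eta$ supported in $(0,\varepsilon)$ with $\int\eta=1$. Put $\alpha=\int e^{-\tau}\eta(\tau)\,d\tau\in[e^{-\varepsilon},1]$.

### A. Spreading the cost of a spike

Define

$$\Psi(\tau,z)=He^{-\tau}\int_{-\infty}^zh(\tau,y)\,dy,\qquad j(\tau)=\Psi(\tau,b)-\Psi(\tau,a)\ge0.$$

We will charge $j(\tau)$ for a spike that occurred a time $\tau$ earlier. The total charge is at most one. Indeed, $\mathbb E_z\sum_n e^{-T_n}=m(z)/[m(b)-m(a)]$, so (3) gives

$$\int_0^\infty j=\alpha\le1. \tag{11}$$

Integrating (5) in $z$ gives $\Psi_\tau=L\Psi$ on $z<b$. For $\tau\ge\varepsilon$ and $z>b$, we have $\Psi(z)=\Psi(b)+\Psi(a)-\Psi(2c-z)$. Hence, by (6) and (7),

$$(L-\partial_\tau)\Psi=He^{-\tau}\big\{2c[h(a)-h(2c-z)]-h_z(a)-h_z(b-)\big\}\ge0. \tag{12}$$

The derivative $\Psi_z$ is continuous across $b$.

We have $h\ge h(a)$ on $[a,b]$. The reverse inequality holds below $a$, and also above $b$ when $\tau\ge\varepsilon$. Comparing integrals over intervals of length $\Delta$, we obtain

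$$\Psi(\tau,z)-\Psi(\tau,z-\Delta)\le j(\tau)\qquad\text{if }z\le b\text{ or }\tau\ge\varepsilon. \tag{13}$$

Finally, (4) gives

$$\int p\,h(\tau,\cdot)=f\quad(\tau\ge\varepsilon),\qquad \int p\,\Psi(\tau,\cdot)=f\int_0^\tau j. \tag{14}$$

Since $|\Psi_z|\le Ce^{-\tau}$, it follows that $\Psi(\tau,z)\to\alpha f$ as $\tau\to\infty$, locally uniformly in $z$.

### B. Comparison with the linearized system

The function $\ell(\tau,z)=\alpha f+f'e^{-\tau}z$ solves $\ell_\tau=L\ell$ on the whole line. It represents the tangent to the gain function. The next lemma is the central estimate.

**Lemma 5.** *For $\tau\ge\varepsilon$ and $z\in[a,b]$,*

$$f'\Delta e^{-\tau}\le j(\tau),\qquad \ell(\tau,z+\Delta)\le\Psi(\tau,z)+j(\tau). \tag{15}$$

*In particular, taking $z=a$ gives $\ell(\tau,b)\le\Psi(\tau,b)$.*

*Proof.* Put $\gamma=h-h(a)$ and $\Gamma=\int_a^b\gamma\ge0$. Since $\gamma\le0$ below $a$, (14) gives

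$$f-h(a)\le\int_0^{\Delta/2}\Big\{\gamma(c-y)[p(c-y)+p(c+y)]+[\gamma(c+y)-\gamma(c-y)]\,p(c+y)\Big\}dy.$$

By (6), $\gamma(c-y)$ is non-negative and non-increasing in $y$, and $\gamma(c+y)-\gamma(c-y)\ge0$. Lemma 4 therefore lets us replace $p(c-y)+p(c+y)$ by $1/\Delta$ in the first term, and $p(c+y)$ by $1/(2\Delta)$ in the second. This yields

$$f-h(a)\le\Gamma/(2\Delta). \tag{16}$$

In particular $\int_a^bh\ge f\Delta$, which is the first claim.

Let $D=\Psi-\ell$, and let $\bar D$ be its mean over $[a,b]$. Using $h(b)=h(a)$,

$$\Delta\frac{d\bar D}{d\tau}=-He^{-\tau}\Big[\int_a^b(y-c)h(y)\,dy+c\int_a^b(h-f)\Big]\le0.$$

The first integral is non-negative by (6), and the second by the first claim. Since $\bar D\to0$ as $\tau\to\infty$, we have $\bar D\ge0$ for $\tau\ge\varepsilon$.

The second claim says that $D(z)+D(b)-D(a)\ge0$. Since $D_z=He^{-\tau}(h-f)$,

$$D(z)+D(b)-D(a)=\bar D+He^{-\tau}\int_a^b(h-f)\,w,\qquad w(y)=\mathbf 1_{\{y<z\}}+\frac{y-a}\Delta .$$

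Put $q=(z-a)/\Delta$, so that $\int_a^b w=\Delta(q+\frac12)$. We have $\int_a^b\gamma w\ge q\Gamma$, because $w\ge q$. We also have $\int_a^b\gamma w\ge\Gamma/2$, because $w\ge\frac12+(y-c)/\Delta$ and (6) holds. Averaging these two bounds and using (16),

$$\int_a^b\gamma w\ \ge\ \big(q+\tfrac12\big)\frac\Gamma2\ \ge\ [f-h(a)]\int_a^bw .$$

Thus $\int_a^b(h-f)w\ge0$. ∎

### C. Continuation above the threshold

Choose a smooth convex function $\chi$ such that $\chi=0$ on $(-\infty,\varepsilon]$, $0\le\chi'\le1$, and $\chi(y)\ge y-2\varepsilon$. Define

$$U=\Psi\quad(z\le b,\ \tau\ge0),\qquad U=\Psi+\chi(\ell-\Psi)\quad(z>b,\ \tau\ge\varepsilon).$$

Above the threshold, $U$ is a smoothed maximum of $\Psi$ and $\ell$. By Lemma 5, $U=\Psi$ near $z=b$, so $U_z$ is continuous. It is also bounded. The function $U$ has three properties on its domain.

*(i) $(L-\partial_\tau)U\ge0$ for $z\ne b$.* Below $b$ there is equality. Above $b$, the left side equals

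$$(1-\chi')(L-\partial_\tau)\Psi+\chi''\,(\ell_z-\Psi_z)^2,$$

which is non-negative by (12).

*(ii) $U(\tau,z)-U(\tau,z-\Delta)\le j(\tau)$.* For $z\le b$, this is (13). For $z-\Delta\le b<z$, use $U\le\max(\Psi,\ell)$ together with (13) and (15). For $z-\Delta>b$, the increments of both $\Psi$ and $\ell$ are at most $j$. The expression $\Psi+\chi(\ell-\Psi)$ is non-decreasing in each argument, and it increases by $j$ when both do.

*(iii) For $\tau\ge\varepsilon$ and all $z$,*

$$U\ge\ell-2\varepsilon-Ce^{-\tau}-He^{-\tau}(a-z)^+\,[h(\tau,a)-f]^+. \tag{17}$$

For $z>b$, we have $U\ge\ell-2\varepsilon$. For $z\le b$, write $D(z)=D(b)-He^{-\tau}\int_z^b(h-f)$. Then use $D(b)\ge0$, the boundedness of $h$, and $h\le h(a)$ below $a$.

### D. The time-averaged rate

Fix a target time $t\ge\varepsilon$, and put $\delta(t)=\int_{t-\varepsilon}^t|u|$. For $0\le s\le t$, define

$$X_s=V_s-v(s)+[v(t)-\delta(t)]e^{t-s}=V_s+\int_s^te^{s'-s}u(s')\,ds'-\delta(t)e^{t-s}. \tag{18}$$

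The first expression shows that $X$ obeys (2). The second shows that $X_s\le V_s\le b$ for $s\ge t-\varepsilon$. Thus $(t-s,X_s)$ stays in the domain of $U$, and $U(0,X_t)=0$.

Apply Itô's formula to $U(t-s,X_s)$. The drift is non-negative by (i), and the stochastic integral has mean zero. By (ii), a spike at $t_n$ lowers $U$ by at most $j(t-t_n)$. Therefore

$$\mathbb E\sum_{t_n\le t}j(t-t_n)\ \ge\ \mathbb E\,U(t,X_0). \tag{19}$$

The renewal theorem gives $h(t,a)\to f$. Hence, by (17) and (18), the right side of (19) is at least

$$\alpha f+f'[v(t)-\delta(t)]-2\varepsilon-o(1)\,[1+|v(t)|+\delta(t)]\qquad(t\to\infty).$$

Integrate over $t\in[\varepsilon,T]$. By (11), the left side of (19) contributes at most $\mathbb EN_T$. The upper time average of $\delta$ is at most $\varepsilon S$. Dividing by $T$, we obtain

$$R\ge e^{-\varepsilon}f+f'(\bar u-\varepsilon S)-2\varepsilon .$$

Letting $\varepsilon\to0$ proves (10).

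### E. Strict increase under periodic forcing

Let $u$ be non-constant, with period $P$ and mean zero. Then $v$ is non-constant with mean zero. So $v$ is bounded above by a negative constant on $I+P\mathbb Z$, for some interval $I$ of length at most $P$.

By (18), there is $\tau_0\ge1$, independent of $\varepsilon$, such that $X_{t_n-}\le a$ whenever $t\in I+P\mathbb Z$ and $\tau=t-t_n\ge\tau_0$. Such a spike lowers $U$ by at most

$$He^{-\tau}\Delta\,h(\tau,a)=j(\tau)-He^{-\tau}(\eta*\varrho)(\tau).$$

Here $\varrho=\int_a^b(\nu_z-\nu_a)\,dz$, and $\nu_z$ is the mean spike-counting measure of the unforced neuron started at $z$. The measure $\varrho$ is non-negative by Lemma 1, and it does not depend on $\eta$.

We claim that $\varrho$ gives positive mass to every open interval in $(0,\infty)$. Otherwise, for a sufficiently narrow $\eta$, the function $h(\tau,\cdot)$ would be constant on $[a,b]$ at some $\tau>\varepsilon$. On $z<c$, the function $h_z\ge0$ solves $\partial_\tau h_z=(L-1)h_z$. The strong maximum principle would force $h_z(\tau,\cdot)=0$ there, so $h(\tau,a)=h(\tau,-\infty)=0$. This is impossible, because the first spike falls in any given open time interval with positive probability.

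For each spike, the eligible lags $\tau$ include an interval of length $|I|$ inside $[\tau_0,\tau_0+2P]$. If $\varepsilon<|I|/2$, the integral of $\eta*\varrho$ over this interval is at least the $\varrho$-mass of its left half. That mass has a positive lower bound, uniformly in the position of the interval.

Consequently each spike is charged at most $1-\kappa_0$ in total, with $\kappa_0>0$ independent of $\varepsilon$. Repeating Section IV D gives $(1-\kappa_0)R\ge f$. This completes the proof of Theorem 1. ∎

### F. Dependence on the operating point

Admissibility cannot be replaced by the condition $\mu<\theta$. Since $m(z)\sim1/|z|$ as $z\to-\infty$, formula (3) gives $f(u)\sim u/\Delta$ as $u\to\infty$. For weak noise, that is, as $\Delta\to\infty$, it also gives

$$\Delta f'(\theta)\sim m(0)\,\Delta/\log^2\Delta\to\infty .$$

So for large $\Delta$ there is $\mu<\theta$ with $f'(\mu)>1/\Delta$.

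Let the input equal $\mu-y$ for a fraction $1-q$ of each period, and $\mu+y(1-q)/q$ for the rest. Its mean is $\mu$. Let the period tend to infinity, and then let $q\to0$. By the renewal theorem on each constant segment, the limiting rate is at most $f(\mu-y)+y/\Delta$. For small $y>0$, this is less than $f(\mu)$.

## V. ANALYSIS OF THE SIZE OF THE SHIFT

The next result holds at every noise level and does not require (9). Angle brackets denote averages over a period.

**Theorem 2.** *In model (1), every bounded periodic input satisfies*

$$\big\langle f(\min(v,V_c))\big\rangle\ \le\ R\ \le\ f(\max v). \tag{20}$$

*If $v$ is non-constant and $v\le V_c$ at all times, then $R\ge\langle f(v)\rangle>f(\bar u)$.*

Thus, below the midpoint, the slow-input formula evaluated on the filtered input is a lower bound at every frequency.

*Proof.* The upper bound follows from (8), since $f$ is increasing.

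For the lower bound, fix a level $\xi\le V_c$, and use Section II D with the constant input $\xi$. Let $k$ be smooth and periodic, with $0\le k\le1$ and support in $\{v>\xi\}$. Put $\eta(T-s)=k(s)$ for $s\in[1,T-1]$, and cut $k$ off smoothly near $s=0$ and $s=T$. Apply Itô's formula to $h(T-s,X_s)$, with $X=V-v$.

If $X_s\ge b=\theta-\xi$, then $v(s)\le\xi$, so $\eta(T-s)=0$. Hence (5) and (7) make the drift and the local time term non-negative.

A spike moves $X$ from $y=\theta-v(t_n)$ to $y-\Delta$. If $v(t_n)\le\xi$, then $y\ge b$, and (6) and (7) give $h(y)\le h(y-\Delta)$.

If $v(t_n)>\xi$, Lemma 1 applies to the pair $y$, $y-\Delta$. Since $\eta\le1$, the difference $h(y)-h(y-\Delta)$ is at most the expected total number of extra spikes of the upper neuron. In law, the lower spike train is the upper one delayed by an independent passage time from $y-\Delta$ to $y$. This time has mean $1/f(v(t_n))$. By the renewal theorem and dominated convergence, the expected excess is $f(\xi)/f(v(t_n))$.

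Since $h(0,\cdot)=0$, we obtain

$$f(\xi)\,\mathbb E\sum_{t_n\le T}\frac{\mathbf 1_{\{v(t_n)>\xi\}}}{f(v(t_n))}\ \ge\ \mathbb E\,h(T,X_0)=f(\xi)\langle k\rangle T+o(T).$$

The last equality is again the renewal theorem. Let $k$ approximate the indicator of the open set $\{v>\xi\}$. Then

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t_n\le T}\frac{\mathbf 1_{\{v(t_n)>\xi\}}}{f(v(t_n))}\ \ge\ \langle\mathbf 1_{\{v>\xi\}}\rangle .$$

Multiply by $f'(\xi)$, integrate over $\xi\le V_c$, and use Fatou's lemma. Each spike receives the weight $f(\min(v,V_c))/f(v)\le1$, which proves (20).

The last claim follows from Jensen's inequality, because $f$ is strictly convex on $(-\infty,V_c]$ (Appendix B). ∎

## VI. ANALYSIS OF NETWORKS WITH NMDA SELF-EXCITATION

### A. The mean NMDA drive

Novikov and Gutkin (2018) evaluate the magnesium gate on a population voltage that is a linear low-pass filter of the input. We make the analogous choice and evaluate it on the free potential. The mean NMDA drive of a population onto itself is then

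$$Y=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t_n\le T}g(v(t_n)).$$

**Theorem 3.** *Fix $\mu$. Let $g\in C^2(\mathbb R)$ satisfy $g\ge0$, $g'\ge0$ and $g''\ge-Hg'$. Every bounded input satisfies*

$$Y\ge g(\mu)f(\mu)+B\,[R-f(\mu)],\qquad B=g(\mu)+g'(\mu)/H. \tag{21}$$

*In particular, if $\mu$ is admissible, no bounded zero-mean forcing lowers the mean NMDA drive.*

*Proof.* The function $e^{Hv}g'(v)$ is non-decreasing. By (3) and the integral formula for $m$, the function $1/f$ is log-convex. These two facts give, in turn,

$$g(v)\ \ge\ g(\mu)+\frac{g'(\mu)}H\big(1-e^{-H(v-\mu)}\big)\ \ge\ g(\mu)+\frac{g'(\mu)}H\Big(1-\frac{f(\mu)}{f(v)}\Big).$$

Sum over the spikes and apply (8). The last claim follows from Theorem 1. ∎

The number $B=(gf)'(\mu)/f'(\mu)$ is the stationary slope of the drive as a function of the rate. The usual gate $g(v)=[1+e^{-0.062v}/3.57]^{-1}$, with $v$ in millivolts, meets the hypothesis when $H\ge0.062$ per mV. At the operating point quoted in Section III A, formula (3) gives $H\approx0.069$ per mV.

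### B. Shift of the time-averaged network state

Consider finitely many mean-field populations of the form (1), each with its own membrane parameters and fixed noise intensity. Their rates $r_i(t)$ and inputs are related by

$$u_i=I_i+\zeta_i(t)+\sum_kK_{ik}*r_k+K_i^{N}*\big(g_i(v_i)\,r_i\big). \tag{22}$$

Here $I_i$ is constant and $\zeta_i$ is a zero-mean periodic forcing, possibly zero. The kernels $K_{ik}$ are integrable, with integrals $J_{ik}$ of either sign. They describe voltage-independent synapses with arbitrary kinetics and delays. The NMDA kernels $K_i^N\ge0$ have finite integrals $J_i^N$.

Fix an unforced stationary state with inputs $\mu_i$ and rates $f_i=f_i(\mu_i)$. Its static loop-gain matrix is

$$M_{ik}=f_i'(\mu_i)\,\big[J_{ik}+\delta_{ik}J_i^NB_i\big].$$

**Corollary.** *Suppose that every $\mu_i$ is admissible and that the gates satisfy the hypothesis of Theorem 3. In every periodic state of (22) with bounded inputs, the shifts $d_i=\langle r_i\rangle-f_i$ satisfy*

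$$(\mathrm{Id}-M)\,d\ge0\quad\text{componentwise.} \tag{23}$$

*Proof.* Averaging (22) and using (21) gives $\langle u_i\rangle-\mu_i\ge\sum_kJ_{ik}d_k+J_i^NB_id_i$. Insert this into (10). ∎

So any rhythm, imposed or self-generated, shifts the mean rates as some non-negative constant input would shift them in the linearized network. Under the hypotheses of the corollary, this has three consequences.

1. A single population with $M<1$, in particular any inhibitory population, has $d\ge0$. The inequality is strict if its input is non-constant. Indeed, $d=0$ would give $\langle u\rangle\ge\mu$ by (21) and $\langle u\rangle\le\mu$ by (10), contradicting the strict part of Theorem 1.
2. In an excitatory network where $M$ has spectral radius below one, no mean rate can fall, because $(\mathrm{Id}-M)^{-1}$ has non-negative entries.
3. In a circuit of an excitatory population $e$ and an inhibitory population $i$, with NMDA synapses on $e$ only, $d_i\ge f_i'J_{ie}\,d_e/(1+f_i'|J_{ii}|)$. Equation (53) of Novikov and Gutkin (2018) thus survives in the spiking model as an inequality.

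## VII. CONCLUSION

For the non-refractory LIF neuron with white noise, the linearized gain function at an admissible operating point is a lower bound on the time-averaged response to any input. All points at or below the reset are admissible. At such points, spike generation always turns a zero-mean rhythm into excitation. NMDA self-excitation with a gate satisfying Theorem 3 acts in the same direction.

We have not found the exact range of operating points for which (10) holds. It does not contain the whole subthreshold range, and we do not know whether $\mu\le V_c$ is enough for arbitrary forcing at weak noise. Our NMDA results use a gate evaluated on the free potential and cover synapses within a population. Gating by individual voltages and NMDA synapses between populations remain to be studied.

## APPENDIX A: ADMISSIBILITY AT OR BELOW THE RESET

If $\mu\le V_r$, then $\Delta\le2c$. Put $y=ct$ in (9). It suffices to prove

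$$A(t):=\max_{c>0}\,[\Phi(c(1+t))-\Phi(c(1-t))]\le t/2\qquad(0<t<1).$$

The endpoint $t=1$ then follows by continuity.

The maximum is attained where $(1+t)\varphi(c(1+t))=(1-t)\varphi(c(1-t))$, that is, at $c^2=k(t):=t^{-1}\operatorname{artanh}t$. Differentiating at the maximizer gives

$$A'=c\,[\varphi(c(1+t))+\varphi(c(1-t))],\qquad (A')^2=\frac{2k\,e^{-k(1+t^2)}}{\pi(1-t^2)}.$$

We have $k'\ge0$ and $k+tk'=1/(1-t^2)$. Therefore

$$\frac d{dt}\log(A')^2=k'\Big[\frac1k-(1-t^2)\Big]\ge0 .$$

So $A$ is convex. Since $A(0+)=0$ and $A\le\frac12$, we get $A(t)\le t/2$. ∎

## APPENDIX B: CONVEXITY OF THE GAIN FUNCTION BELOW THE MIDPOINT

Let $c\ge0$ and $\beta=\Delta/2$. By (3),

$$\omega(\lambda)=2f\,e^{c\lambda-\lambda^2/2}\,\sinh(\beta\lambda)/\lambda$$

is the density of a positive random variable $\Lambda$. Differentiating (3) twice gives $f''=f\,[2(\mathbb E\Lambda)^2-\mathbb E\Lambda^2]$.

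The partial fraction expansion of $\coth$ gives

$$\frac{(\log\omega)'(\lambda)}\lambda=\frac c\lambda-1+\sum_{n\ge1}\frac{2\beta^2}{\beta^2\lambda^2+\pi^2n^2},$$

which is strictly decreasing. So $\omega$ increases up to its mode, which may be $0$, and is strictly log-concave beyond it.

Let $\Omega(\lambda)=\int_\lambda^\infty\omega$. The hazard $\omega/\Omega$ is strictly increasing before the mode, because $\omega$ increases there. It is strictly increasing after the mode by log-concavity. Hence $\Omega(x+y)<\Omega(x)\Omega(y)$ for $x,y>0$. Integrating over $x$ and $y$ gives $\mathbb E\Lambda^2/2<(\mathbb E\Lambda)^2$, so $f''>0$. ∎
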